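\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\norm}[1]{\lvert #1\rvert}
\newcommand{\snorm}[1]{\lVert #1\rVert}
\newcommand{\y}{\mathbf{y}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\Pb}{\overline{\Pi}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sketch}{\noindent\textbf{Proof sketch.}\ }

\begin{document}

\title{Disturbance Attenuation Regulator: A Short Proof of a Corrected Signal Bound Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Mannini and Rawlings for the signal bound disturbance attenuation regulator (SiDAR), in a corrected form. A correction is needed because the printed theorem has counterexamples. The proof writes the inverse Riccati matrix as the minimum of one quadratic form and truncates the minimizer.

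Under the original hypotheses, the optimal multiplier converges to the larger of two numbers: the steady-state multiplier and the limit of the feasibility bounds. When the first is strictly larger, the Riccati matrix converges to the minimal steady-state matrix. If the terminal penalty is at most the steady-state matrix at the origin, the multiplier and cost converge to their steady-state values for every state. The matrix then does so for every state if the steady-state closed loop at the origin is stable, and for every state outside a proper subspace otherwise.
\end{abstract}

\section{Introduction}

The signal bound disturbance attenuation regulator (SiDAR) is a minmax state feedback for a linear system with a quadratic cost, a given initial state, and a disturbance of bounded total energy. For horizon $N$, its solution is described by a multiplier $\lambda^*(N)$, which solves a scalar program, and by the matrix produced by $N$ Riccati steps at that multiplier \citep{mrA}.

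Mannini and Rawlings \citep{mrB} introduced a steady-state SiDAR and used it to divide systems into nondegenerate and degenerate classes. Their main theorem \citep[Proposition~12]{mrB} asserts that, for every nondegenerate system, the multiplier and matrix converge to a minimal steady-state solution. Its counterpart for degenerate systems is \citep[Proposition~15]{mrB}. Their proof combines monotonicity of the recursion in time, a derivative formula from \citep{mrA}, monotonicity of $\lambda^*(N)$, closed-loop cost bounds, a sandwich argument, and Riccati identities with pseudoinverses.

We do not prove the printed statement, because it is false. It fails for large terminal penalties, and it can fail for small ones when the steady-state closed loop is marginally stable. We prove a corrected statement that includes every case to which the original argument applies (Remark~\ref{rem:compare}).

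The proof rests on one formula. The inverse of the Riccati matrix is the minimum of an explicit quadratic form, the dual cost, which is affine in $1/\lambda$. Above the limiting feasibility bound, this form is positive definite uniformly in $N$. Its minimizers therefore have bounded energy and pass close to zero, and cutting them off there gives convergence. The same formula gives minimality of the limit and uniqueness of the multiplier. We need no monotonicity of the matrices or optimal multipliers in $N$, and no result from \citep{mrA,mrB}.

Under the hypotheses of \citep{mrB}, our contributions are:
\begin{itemize}
\item finding the limits of the multiplier and cost for every terminal penalty, and proving matrix convergence when the steady-state multiplier exceeds the limiting feasibility bound
\item proving convergence at all states, or at all states outside a proper subspace, when the terminal penalty is at most the steady-state matrix at the origin
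\item giving exact counterexamples to the unrestricted statements
\end{itemize}

The tools are classical. For a fixed multiplier, the inverse form of the Riccati step and monotone convergence to the minimal solution are in Ba\c{s}ar and Bernhard \citep{bb}; see also Lee \citep[Proposition~6]{lee}. Bolzern et al.\ \citep{bcd} studied the role of the boundary condition in continuous time. Concavity and convexity of $H_\infty$ Riccati solutions in the attenuation parameter were used by Scherer \citep{scherer} and by Li and Chang \citep{lichang}. The dual cost is an instance of the duality between control and estimation \citep{hsk}. Cutting a trajectory at a small state is a familiar step in predictive control \citep{gmtt}, and our passage from costs to minimizers is the usual epi-convergence argument \citep[Chapter~7]{rw}. The two finite horizon solution regions go back to Didinsky and Ba\c{s}ar \citep{db}. Here these tools are combined to treat a multiplier that moves with the horizon.

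Section~\ref{sec:prelim} defines the finite horizon problem and the dual cost, and Section~\ref{sec:ss} treats the steady state. Section~\ref{sec:inf} states the convergence results, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:end} concludes. Three lemmas and the complete proofs form the appendix.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\norm{z}_M^2:=z'Mz$, and $\snorm{\y}^2:=\sum_k\norm{y_k}^2$ for a sequence $\y=(y_0,y_1,\dots)$. The range and spectral radius of $M$ are $\mathcal R(M)$ and $\rho(M)$. Monotonicity and minimality of symmetric matrices refer to the Loewner order $\preceq$.

\section{Problem Setup and Finite Horizon Preliminaries}
\label{sec:prelim}

\subsection{Problem Set Up}

The plant is
\[
x^+=Ax+Bu+Gw
\]
with initial state $x_0\in\mathbb R^n$ and disturbance budget $\sum_{k<N}\norm{w_k}^2\le\alpha$, where $\alpha>0$ is fixed. The stage cost is $(\norm{x}_Q^2+\norm{u}_R^2)/2$ with $R\succ0$, and the terminal cost is $\norm{x}_{P_f}^2/2$. Put $\xi:=x_0/\sqrt\alpha$. The following assumptions are those of \citep{mrB}, and they are in force throughout.

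\begin{assumption}\label{a1}
The pair $(A,B)$ is stabilizable and the pair $(A,Q)$ is detectable.
\end{assumption}
\begin{assumption}\label{a2}
$\mathcal R(G)\subseteq\mathcal R(B)$.
\end{assumption}
\begin{assumption}\label{a3}
$G'P_fG\ne0$.
\end{assumption}
\begin{assumption}\label{a4}
$Q\succ0$ and $P_f\succ0$.
\end{assumption}

\subsection{Finite Horizon Solution}
\label{sec:finite}

Call $(\lambda,P)$ \emph{admissible} if $P\succ0$ and $\lambda\ge\norm{G'PG}$. Since $G\neq0$, the last inequality is equivalent to $\lambda>0$ and $P^{-1}\succeq GG'/\lambda$. With $E:=\begin{bmatrix}B&G\end{bmatrix}$, the Riccati step is
\begin{equation}\label{eq:f}
f_\lambda(P):=Q+A'PA-A'PEM^{-1}E'PA\qquad M:=\diag(R,-\lambda I)+E'PE
\end{equation}
Lemma~\ref{lem:step} shows that, on admissible pairs, $f$ is well defined, continuous, nondecreasing in $P$, and nonincreasing in $\lambda$. We index the recursion by the number of steps taken
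\[
P_0(\lambda):=P_f\qquad P_{k+1}(\lambda):=f_\lambda(P_k(\lambda))
\]
so $P_N(\lambda)$ is the matrix $\Pi_0(\lambda)$ of \citep{mrB} for horizon $N$.

The multipliers for which $(\lambda,P_k(\lambda))$ is admissible for all $k<N$ form a half-line $[\lambda_1(N),\infty)$. Indeed, $\lambda_1(1)=\norm{G'P_fG}$, and on $[\lambda_1(N),\infty)$ the function $\lambda-\norm{G'P_N(\lambda)G}$ is continuous and increases strictly to infinity. Thus $\lambda_1(N+1)=\lambda_1(N)$ if this function is nonnegative at $\lambda_1(N)$, and $\lambda_1(N+1)$ is its root otherwise. These are the feasibility bounds of \citep{mrA,mrB}.\footnote{The $N$-stage formula for the bounds is printed there with an index shifted by one relative to the two-stage formula in \citep[Proposition~6]{mrA}. We follow the two-stage formula, under which all $N$ steps are admissible.} At $\lambda_1(N)$, at least one of the $N$ admissibility constraints is active. The bounds are nondecreasing, and Lemma~\ref{lem:coercive} shows that their limit
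\[
\lambda_f:=\lim_{N\to\infty}\lambda_1(N)
\]
is finite. It depends on $P_f$ but not on $x_0$.

The finite horizon solution is the pair $(\lambda^*(N),P_N(\lambda^*(N)))$, where $\lambda^*(N)$ solves
\begin{equation}\label{eq:fh}
\min_{\lambda\ge\lambda_1(N)}L_N(\lambda)\qquad L_N(\lambda):=\lambda+\xi'P_N(\lambda)\xi
\end{equation}
The optimal cost is $L_N(\lambda^*(N))/2$. The convergence statements of \citep{mrB} concern this pair, so the derivation of \eqref{eq:fh} from the game is not needed here. Following \citep{mrB}, let $\mathcal X_L^\infty$ be the set of $x_0$ with $\lambda^*(N)=\lambda_1(N)$ for every $N$, and let $\mathcal X_{NL}^\infty$ be its complement. The origin belongs to $\mathcal X_L^\infty$.

\subsection{Dual Cost}

For $\lambda\in(0,\infty]$ and $N\ge0$, define
\begin{align*}
d_\lambda(z,y)&:=\norm{z-A'y}_{Q^{-1}}^2+\norm{B'y}_{R^{-1}}^2-\norm{G'y}^2/\lambda\\
D_\lambda^N(y_0,\dots,y_N)&:=\sum_{k=1}^Nd_\lambda(y_{k-1},y_k)+\norm{y_N}_{P_f^{-1}}^2
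\end{align*}
Minimizing over $y_N,\dots,y_1$ in turn, with the completed square of Lemma~\ref{lem:step}, gives
\begin{equation}\label{eq:dual}
\norm{z}^2_{P_N(\lambda)^{-1}}=\min_{\y:\,y_0=z}D_\lambda^N(\y)\qquad\lambda\ge\lambda_1(N)
\end{equation}
Since $\xi'P\xi=\max_z\{2\xi'z-\norm{z}_{P^{-1}}^2\}$ for $P\succ0$, it follows that
\begin{equation}\label{eq:LN}
L_N(\lambda)=\lambda+\max_{\y}\{2\xi'y_0-D_\lambda^N(\y)\}
\end{equation}
In the variable $s=1/\lambda$, this is $1/s$ plus a nonnegative supremum of affine functions. It is therefore lower semicontinuous and strictly convex in $s$, and tends to infinity as $s\downarrow0$. In particular, $\lambda^*(N)$ exists and is unique.

For infinite sequences $\y$ with finite support, define
\[
D_\lambda(\y):=\sum_{k\ge1}d_\lambda(y_{k-1},y_k)\qquad
m_\lambda(z):=\inf_{\y:\,y_0=z}D_\lambda(\y)
\]
Each such sequence satisfies $D_\lambda(\y)=D_\lambda^N(y_0,\dots,y_N)$ once $N$ lies beyond its support.

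\section{Steady-state SiDAR}
\label{sec:ss}

\subsection{Steady-state Problem}

The steady-state SiDAR is
\begin{equation}\label{eq:ss}
\min_{\lambda,\;\Pi\succ0}\ \tfrac12(\lambda+\xi'\Pi\xi)
\quad\text{s.t.}\quad\lambda\ge\norm{G'\Pi G}\qquad g(\lambda,\Pi):=f_\lambda(\Pi)-\Pi=0
\end{equation}
Both system classes of \citep{mrB} are defined through a solution of \eqref{eq:ss} at $x_0=0$, so membership in either class includes the existence of such a solution. Its multiplier, denoted $\lambda_c$, is the smallest feasible one. Proposition~\ref{prop:ss} constructs the minimal solution at every state from the dual cost.

\begin{proposition}[Minimal steady-state solution]\label{prop:ss}
Under Assumptions \ref{a1}--\ref{a4}, suppose that \eqref{eq:ss} has a solution at $x_0=0$.
\begin{enumerate}
\item For each $\lambda\ge\lambda_c$ there is a minimal matrix $\Pi(\lambda)$ such that $(\lambda,\Pi(\lambda))$ is feasible in \eqref{eq:ss}. It is nonincreasing in $\lambda$ and satisfies
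\begin{equation}\label{eq:dualss}
\norm{z}_{\Pi(\lambda)^{-1}}^2=m_\lambda(z)
\end{equation}
\item The function $L(\lambda):=\lambda+\xi'\Pi(\lambda)\xi$ has a unique minimizer $\lb$ on $[\lambda_c,\infty)$. For $\mu\ge\lambda_c$, its unique minimizer on $[\mu,\infty)$ is $\max\{\lb,\mu\}$.
\item $\lambda_c\le\lambda_f$.
\end{enumerate}
\end{proposition}

\sketch The Bellman equation of $m_\lambda$ is the steady-state Riccati equation. Every feasible matrix gives a lower bound on $m_\lambda$ by telescoping, and $L$ is strictly convex in $1/\lambda$. Section~\ref{sec:proofs} has the details.

\medskip
Put $\Pb:=\Pi(\lb)$ and $\Pi_c:=\Pi(\lambda_c)$. Then $(\lb,\Pb)$ solves \eqref{eq:ss}, and every solution has multiplier $\lb$ and a matrix $\Pi\succeq\Pb$. At the origin this minimal solution is $(\lambda_c,\Pi_c)$.

\subsection{System Classes}

\begin{definition}[System classes of \citep{mrB}]
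A system for which \eqref{eq:ss} has a solution at $x_0=0$ is \emph{nondegenerate} if $\lambda_c=\norm{G'\Pi_cG}$, and \emph{degenerate} if $\lb>\norm{G'\Pb G}$ at every $x_0$.
\end{definition}

Because $\lb\ge\lambda_c$ and $\Pb\preceq\Pi_c$, degeneracy is equivalent to $\lambda_c>\norm{G'\Pi_cG}$. We also use the closed-loop matrix under the stationary gains of both players at $(\lambda_c,\Pi_c)$, and its stable subspace
\[
F:=\bigl(I+(BR^{-1}B'-GG'/\lambda_c)\Pi_c\bigr)^{-1}A\qquad
\mathcal S:=\{x:F^kx\to0\}
\]
The inverse exists by Lemma~\ref{lem:step}.

\section{Infinite Horizon SiDAR Solution}
\label{sec:inf}

This section gives conditions for the conclusion of \citep[Proposition~12]{mrB}, namely
\begin{equation}\label{eq:conv}
\lim_{N\to\infty}\lambda^*(N)=\lb\quad\text{and}\quad\lim_{N\to\infty}P_N(\lambda^*(N))=\Pb
\end{equation}
Proposition~\ref{prop:main} decides whether \eqref{eq:conv} holds whenever $\lb\ne\lambda_f$.

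\begin{proposition}[Convergence: arbitrary terminal penalty]\label{prop:main}
Under Assumptions \ref{a1}--\ref{a4}, consider a nondegenerate or degenerate system and any $x_0$. Put $\lambda_\infty^*:=\max\{\lb,\lambda_f\}$.
\begin{enumerate}
\item $\lambda^*(N)\to\lambda_\infty^*$ and $L_N(\lambda^*(N))\to L(\lambda_\infty^*)$. In particular, $\lambda^*(N)\to\lb$ if and only if $\lambda_f\le\lb$.
\item If $\lambda_f<\lb$, then \eqref{eq:conv} holds.
\end{enumerate}
\end{proposition}

\sketch For $\lambda>\lambda_f$, truncating the minimizer in \eqref{eq:dual} shows that $P_N(\mu_N)\to\Pi(\lambda)$ whenever $\mu_N\to\lambda$. This bounds the limiting cost from above, and \eqref{eq:LN} bounds it from below. Every limit point of $\lambda^*(N)$ therefore minimizes $L$ on $[\lambda_f,\infty)$. Section~\ref{sec:proofs} has the details.

\begin{remark}[Relation to the original proof]\label{rem:compare}
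The proof of matrix convergence in \citep{mrB} selects a point of the open interval $(\lambda_f,\lambda_\infty^*)$, written there as $(\gamma_\infty,\gamma_\infty^*)$. This interval is nonempty exactly when $\lambda_f<\lb$, which is the case of item~2. That proof also uses $P_k\preceq P_{k+1}$ and $P_f\preceq\Pb$. Neither follows from Assumptions \ref{a1}--\ref{a4}, and item~2 needs neither.
\end{remark}

Proposition~\ref{prop:all} also reaches states with $\lb=\lambda_f$. Its hypothesis $P_f\preceq\Pi_c$ is implied by the inequality $P_f\preceq\Pb$ used in \citep{mrB}, and it holds whenever $P_f\preceq Q$.

\begin{proposition}[Convergence: bounded terminal penalty]\label{prop:all}
Under Assumptions \ref{a1}--\ref{a4}, consider a nondegenerate or degenerate system with $P_f\preceq\Pi_c$.
\begin{enumerate}
\item $\lambda_f=\lambda_c$. Hence $\lambda^*(N)\to\lb$ and $L_N(\lambda^*(N))\to L(\lb)$ for every $x_0$.
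\item If $\rho(F)<1$, then \eqref{eq:conv} holds for every $x_0$.
\item If $\rho(F)\ge1$, then \eqref{eq:conv} holds for every $x_0$ outside the proper subspace $\mathcal S$.
\end{enumerate}
\end{proposition}

\sketch At $\lambda_c$ the recursion stays below $\Pi_c$. If $F$ is stable, the dual cost is uniformly positive definite at $\lambda_c$ itself, so the same truncation applies. For any $F$, the equality $\lb=\lambda_c$ forces $x_0\in\mathcal S$. Section~\ref{sec:proofs} has the details.

\medskip
Proposition~\ref{prop:deg} confirms, for $P_f\preceq\Pi_c$, the failure of \eqref{eq:conv} on $\mathcal X_L^\infty$ asserted in \citep[Proposition~15]{mrB}. It also shows that only nondegenerate systems can have $\rho(F)<1$.

\begin{proposition}[Degenerate systems]\label{prop:deg}
Under Assumptions \ref{a1}--\ref{a4}, consider a degenerate system with $P_f\preceq\Pi_c$. For $x_0\in\mathcal X_L^\infty$, the matrices $P_N(\lambda^*(N))$ do not converge to $\Pb$. Consequently $\rho(F)\ge1$ and $\mathcal X_L^\infty\subseteq\mathcal S$. If $n=1$, then \eqref{eq:conv} holds exactly on $\mathcal X_{NL}^\infty=\mathbb R\setminus\{0\}$.
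\end{proposition}

\sketch The feasibility bound increases infinitely often. At each increase, $P_N(\lambda_1(N))$ violates a constraint that is slack at the steady state. Section~\ref{sec:proofs} has the details.

\section{Examples}
\label{sec:ex}

These exact calculations show why the statements of \citep{mrB} have to be changed. They are not used in the proofs.

\subsection{Scalar Cases}

\textbf{Example 1 (large terminal penalty).}
Take $A=B=G=Q=R=1$, which is System~1 of \citep{mrB}. Feasibility in \eqref{eq:ss} means $1<\Pi\le\lambda$ and $\Pi(\Pi-1)=\lambda/(\lambda-1)$, which forces $\lambda\ge2$. Thus $(\lambda_c,\Pi_c)=(2,2)$, the system is nondegenerate, and $F=1/2$. For $P_f\le2$, Proposition~\ref{prop:all} gives \eqref{eq:conv} at every state. For $P_f>2$ and $x_0=0$, we have $\lambda^*(N)\ge P_f>\lb$ for all $N$. This contradicts \citep[Proposition~12]{mrB}.

\medskip
The other examples are built from scalar modes with $Q=R=1$, $A=a\in(0,1)$, $B=b>0$, and $G^2=h:=(1-a)^2+b^2$. By Lemma~\ref{lem:step}
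\[
f_\lambda(p)=1+\frac{a^2}{1/p+b^2-h/\lambda}
\]
In the variable $r_k:=(1/P_k+a^2+b^2-h/\lambda)/a$, admissibility reads $r_k\ge\kappa:=a+b^2/a$, and the recursion is
\[
r_{k+1}=\tau-1/r_k\qquad\tau:=2-(h/a)(1/\lambda-1)
\]
For $\lambda<1$, each admissible step lowers $r_k$ by at least $2-\tau>0$, so admissibility is eventually lost. For $\lambda=1$, the only fixed point is $r=1$. Hence $\kappa\le1$ gives $\lambda_c=1$, $\Pi_c=1/(1-a)$, and $F=1$. We use two such modes.
\begin{center}
\begin{tabular}{lccccccl}
\toprule
Mode&$a$&$b$&$h$&$h/a$&$\kappa$&$\Pi_c$&Class\\
\midrule
I&$9/10$&$3/10$&$1/10$&$1/9$&$1$&$10$&nondegenerate\\
II&$1/2$&$1/4$&$5/16$&$5/8$&$5/8$&$2$&degenerate\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Example 2 (sign of the residual).}
Take mode II with $P_f\le2$ and $x_0=0$. At $\lambda=1$ we have $P_k\le2$, so every constraint is slack and $\lambda_1(N)<1$. At $\lambda=\lambda_1(N)$ the sequence $r_k$ therefore decreases strictly, and the active constraint is the last one, $1/P_{N-1}=h/\lambda$. Thus
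\begin{equation}\label{eq:five}
P_N(\lambda_1(N))=1+a^2/b^2=5\qquad\text{for every }N\ge1
\end{equation}
By Proposition~\ref{prop:all}, $\lambda_1(N)\to1$. The limiting pair has $g(1,5)=-9$, so the inequality $g>0$ in \citep[Proposition~15, item~2]{mrB} can fail.

\subsection{Multivariable Cases}

In each of the next three systems, the recursion started at $Q=I$ loses admissibility for $\lambda<1$. Every feasible $\Pi$ satisfies $\Pi\succeq Q$, so monotonicity of $f$ excludes $\lambda<1$ from \eqref{eq:ss}. At $\lambda=1$ the scalar fixed points give a feasible diagonal matrix. Hence $\lambda_c=1$. The dual cost splits into scalar dual costs, so \eqref{eq:dualss} gives $\Pi_c$ mode by mode.

\medskip
\noindent\textbf{Example 3 (nondegenerate system with $P_f=Q$).}
Take the direct sum of modes I and II, with $P_f=I$ and $x_0=0$. Then $\Pi_c=\diag(10,2)$, the system is nondegenerate, and $F=I$.

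Fix $N$ and let $\lambda<1$ be the feasibility bound of mode II alone. Both modes have $r_0=\tau$, so $\tau_{\rm II}\in(0,2)$, and $2-\tau_{\rm I}=(8/45)(2-\tau_{\rm II})$. In each mode we may therefore write $\tau=2\cos\theta$ with $0<\theta<\pi/2$, and then
\[
r_k=\frac{\sin((k+2)\theta)}{\sin((k+1)\theta)}
\]
Positivity of $r_0,\dots,r_{N-1}$ in mode II gives $(N+1)\theta_{\rm II}<\pi$. Since $8/45<1/4$
\[
\sin(\theta_{\rm I}/2)\le\tfrac12\sin(\theta_{\rm II}/2)\le\sin(\theta_{\rm II}/4)
\]
Hence $(N+1)\theta_{\rm I}<\pi/2$, and mode I has $r_k>1=\kappa$ for $k<N$. The bound of the direct sum is thus that of mode II. By \eqref{eq:five}, the second diagonal entry of $P_N(\lambda^*(N))$ is always $5$, whereas that of $\Pb$ is $2$. So \citep[Proposition~12]{mrB} fails even with $P_f\preceq\Pb$ and a monotone recursion. The exceptional set in item~3 of Proposition~\ref{prop:all} can be nonempty for nondegenerate systems.

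\medskip
\noindent\textbf{Example 4 (no matrix limit).}
Take two copies of mode II, but with $A=\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $P_f=\diag(2,1)$, and $x_0=0$. The dual cost splits after exchanging the coordinates of $y_k$ for odd $k$. Thus $\Pi_c=2I$ and the system is degenerate.

Each Riccati step applies the scalar map to both diagonal entries and exchanges them. The scalar orbit from $2$ determines $\lambda=\lambda_1(N)\in[5/8,1)$ and equals $5$ at step $N$. Since $f_\lambda(1)\le f_{5/8}(1)=13/9<2$, the orbit from $1$ at step $N$ is at most the orbit from $2$ at step $N-1$, which is $\lambda/h<16/5$. The first diagonal entry of $P_N(\lambda^*(N))$ is therefore $5$ for even $N$ and below $16/5$ for odd $N$. This contradicts \citep[Proposition~15, item~1]{mrB}.

\medskip
\noindent\textbf{Example 5 (failure in $\mathcal X_{NL}^\infty$).}
Take the direct sum of mode II and a copy of it with $G^2$ halved. This system is degenerate. Let $P_f=\diag(1/2,1)$ and $\xi=(0,1/4)'$. Then $L_N(\lambda)=\lambda+p_N(\lambda)/16$, where $p_N(\lambda)$ is the mode II orbit from $1$ at multiplier $2\lambda$.

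At $\lambda_1(1)=5/32$ we find $dL_1/d\lambda=1-128/5<0$, so $x_0\in\mathcal X_{NL}^\infty$. On $[1/2,\infty)$, the function $p_N$ takes values in $[1,2]$ and is convex by \eqref{eq:LN}. Its slope is thus at least $-4$ on $[3/4,\infty)$. For large $N$, the first mode determines $\lambda_1(N)>3/4$, so $L_N$ is increasing and $\lambda^*(N)=\lambda_1(N)$. By \eqref{eq:five}, the first diagonal entry of $P_N(\lambda^*(N))$ is then $5$, while $\Pb\preceq2I$. This contradicts \citep[Proposition~15, item~3]{mrB}.

\section{Summary}
\label{sec:end}

Inverting the Riccati matrix turns SiDAR convergence into a question about one quadratic minimization. A completed square, a coercivity estimate, and a truncation then prove the corrected theorem for both system classes. Table~\ref{tab} collects the results. The limits of the multiplier and cost are determined in every case. We do not classify the matrix limits when $\lb\le\lambda_f$, beyond Propositions~\ref{prop:all} and~\ref{prop:deg}.

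\begin{table}[ht]
\centering
\caption{Limits for either system class under Assumptions \ref{a1}--\ref{a4}}
\label{tab}
\begin{tabular}{lcc}
\toprule
Case&$\lambda^*(N)$&$P_N(\lambda^*(N))$\\
\midrule
$\lambda_f<\lb$&$\lb$&$\Pb$\\
$\lambda_f>\lb$&$\lambda_f$&not classified\\
$P_f\preceq\Pi_c$, $\rho(F)<1$, any $x_0$&$\lb$&$\Pb$\\
$P_f\preceq\Pi_c$, $\rho(F)\ge1$, $x_0\notin\mathcal S$&$\lb$&$\Pb$\\
$P_f\preceq\Pi_c$, $\rho(F)\ge1$, $x_0\in\mathcal S$&$\lb$&need not converge\\
\bottomrule
\end{tabular}
\end{table}

\section{Appendix}

The first lemma completes the square in one Riccati step. It justifies \eqref{eq:dual}.

\begin{lemma}[Inverse Riccati step]\label{lem:step}
Let $(\lambda,P)$ be admissible and put $Y:=P^{-1}+BR^{-1}B'-GG'/\lambda$. Then $Y\succ0$, the matrix $M$ in \eqref{eq:f} is invertible, and
\[
P^+:=f_\lambda(P)=Q+A'Y^{-1}A\succeq Q
\]
If $\mu\ge\lambda$ and $0\prec\tilde P\preceq P$, then $(\mu,\tilde P)$ is admissible and $f_\mu(\tilde P)\preceq f_\lambda(P)$. With $H:=Y^{-1}A(P^+)^{-1}$ and $S:=Y+AQ^{-1}A'\succ0$, all $z,y\in\mathbb R^n$ satisfy
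\begin{equation}\label{eq:square}
d_\lambda(z,y)+\norm{y}_{P^{-1}}^2=\norm{z}_{(P^+)^{-1}}^2+\norm{y-Hz}_S^2
\end{equation}
\end{lemma}

\begin{proof}
Both $P^{-1}-GG'/\lambda$ and $BR^{-1}B'$ are positive semidefinite. If $y'Yy=0$, then $B'y=0$, so $G'y=0$ by Assumption~\ref{a2}, and hence $y'P^{-1}y=0$. Thus $Y\succ0$. Since $Y=P^{-1}+E\diag(R,-\lambda I)^{-1}E'$, the matrix inversion lemma shows that $M$ is invertible and $Y^{-1}=P-PEM^{-1}E'P$. This gives the formula for $P^+$. Monotonicity follows because raising $\lambda$ or lowering $P$ raises $Y$.

The left side of \eqref{eq:square} is $\norm{z-A'y}_{Q^{-1}}^2+\norm{y}_Y^2$, whose quadratic part in $y$ is $\norm{y}_S^2$. Put $x:=(P^+)^{-1}z$. At $y=Hz=Y^{-1}Ax$ we have $z-A'y=Qx$. The gradient there is $-2Ax+2Yy=0$ and the value is $x'P^+x$, which proves \eqref{eq:square}.
\end{proof}

Call $\lambda\in(0,\infty]$ \emph{coercive} if there is $\delta>0$ such that $D_\lambda^N(\y)\ge\delta\snorm{\y}^2$ for all $N\ge0$ and all $\y$. We use one standard estimate, which also appears in \citep{mrB}. If $\rho(T)<1$, Young's convolution inequality gives
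\begin{equation}\label{eq:young}
\sum_{k=0}^N\norm{y_k}^2\le\Bigl(\sum_{j\ge0}\norm{T^j}\Bigr)^2\Bigl(\norm{y_0}^2+\sum_{k=1}^N\norm{y_k-Ty_{k-1}}^2\Bigr)
\end{equation}
The second lemma obtains coercivity by interpolating in $1/\lambda$.

\begin{lemma}[Coercivity]\label{lem:coercive}
The limit $\lambda_f$ is finite, and every $\lambda\in(\lambda_f,\infty]$ is coercive.
\end{lemma}

\begin{proof}
Choose $K$ with $\rho(A+BK)<1$, and apply \eqref{eq:young} to the reversed sequence with $T=(A+BK)'$. Since
\[
y_{k-1}-Ty_k=(y_{k-1}-A'y_k)-K'B'y_k
\]
the right side is at most a constant times $D_\infty^N(\y)$. So $\infty$ is coercive, say with constant $\delta$.

For $\lambda=\norm{G}^2/\delta$, this gives $D_\lambda^N(\y)\ge\norm{G'y_0}^2/\lambda$ for all $N\ge0$. By \eqref{eq:dual} and induction on $N$, every $(\lambda,P_N(\lambda))$ is admissible. Hence $\lambda_f\le\norm{G}^2/\delta$.

Finally, $D_{\lambda_f}^N\ge0$ by \eqref{eq:dual}. For $\lambda>\lambda_f$ and $t:=\lambda_f/\lambda<1$
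\[
D_\lambda^N(\y)=tD_{\lambda_f}^N(\y)+(1-t)D_\infty^N(\y)\ge(1-t)\delta\snorm{\y}^2\qedhere
\]
\end{proof}

The third lemma is the convergence step. It allows the multiplier to vary with the horizon.

\begin{lemma}[Truncation]\label{lem:cut}
Let $\lambda<\infty$ be coercive, and let $\mu_N\to\lambda$ with $\mu_N\ge\lambda_1(N)$. Then, for every $z$
\[
v_N:=\norm{z}_{P_N(\mu_N)^{-1}}^2\to m_\lambda(z)
\]
\end{lemma}

\begin{proof}
Every finitely supported sequence starting at $z$ is a candidate in \eqref{eq:dual} for large $N$. Hence $\limsup v_N\le m_\lambda(z)$.

Conversely, let $\y$ attain $v_N$ in \eqref{eq:dual}, and put $\varepsilon_N:=\norm{G}^2\norm{1/\mu_N-1/\lambda}\to0$. Then
\[
\delta\snorm{\y}^2\le D_\lambda^N(\y)\le v_N+\varepsilon_N\snorm{\y}^2
\]
Since $v_N\le\norm{z}_{Q^{-1}}^2$, there is a constant $C$ with $\snorm{\y}^2\le C$ for all large $N$. Some $j\le N$ thus has $\norm{y_j}^2\le C/N$. Passing from $\y$ to $(y_0,\dots,y_j,0,0,\dots)$ replaces the nonnegative tail cost $D_\lambda^{N-j}(y_j,\dots,y_N)$ by $\norm{y_j}_{Q^{-1}}^2$. Therefore
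\[
m_\lambda(z)\le D_\lambda^N(\y)+\norm{y_j}_{Q^{-1}}^2\le v_N+C\varepsilon_N+C\norm{Q^{-1}}/N\qedhere
\]
\end{proof}

\subsection{Proofs of Main Results}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ss}]
Suppose first that $\lambda$ satisfies
\begin{equation}\label{eq:pos}
m_\lambda(z)\ge\norm{G'z}^2/\lambda\ \text{ for all }z\qquad m_\lambda(z)>0\ \text{ for }z\ne0
\end{equation}
Then $m_\lambda$ is a partial infimum of a nonnegative quadratic form, so it is itself a quadratic form. By \eqref{eq:pos}, formula \eqref{eq:dualss} defines an admissible pair $(\lambda,\Pi(\lambda))$. Splitting off the first term of $D_\lambda$ gives $m_\lambda(z)=\inf_y\{d_\lambda(z,y)+m_\lambda(y)\}$. By \eqref{eq:square}, this says $\Pi(\lambda)=f_\lambda(\Pi(\lambda))$, so the pair is feasible in \eqref{eq:ss}.

\textbf{Item 1.} Let $(\mu,\Pi)$ be feasible and $\lambda\ge\mu$. By \eqref{eq:square}, $d_\mu(z,y)\ge\norm{z}_{\Pi^{-1}}^2-\norm{y}_{\Pi^{-1}}^2$. Telescoping gives
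\[
m_\lambda(z)\ge m_\mu(z)\ge\norm{z}_{\Pi^{-1}}^2\ge\norm{G'z}^2/\lambda
\]
Thus \eqref{eq:pos} holds and $\Pi(\lambda)\preceq\Pi$. Taking $\mu=\lambda_c$ gives existence, $\mu=\lambda$ gives minimality, and $\Pi=\Pi(\mu)$ gives monotonicity.

\textbf{Item 2.} By \eqref{eq:dualss}
\begin{equation}\label{eq:L}
L(\lambda)=\lambda+\sup_{\y}\{2\xi'y_0-D_\lambda(\y)\}
\end{equation}
As with \eqref{eq:LN}, this is lower semicontinuous and strictly convex in $s=1/\lambda\in(0,1/\lambda_c]$, and tends to infinity as $s\downarrow0$. So $L$ has a unique minimizer $\lb$ and increases strictly on $[\lb,\infty)$.

\textbf{Item 3.} Let $\lambda>\lambda_f$. Every $(\lambda,P_N(\lambda))$ is admissible, so \eqref{eq:dual} gives the first condition in \eqref{eq:pos}. Lemma~\ref{lem:coercive} gives the second. Hence $\lambda$ is feasible in \eqref{eq:ss}, and $\lambda\ge\lambda_c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
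By Lemma~\ref{lem:cut} and \eqref{eq:dualss}, every finite coercive $\lambda\ge\lambda_c$ satisfies
\begin{equation}\label{eq:moving}
P_N(\mu_N)\to\Pi(\lambda)\qquad\text{whenever }\lambda_1(N)\le\mu_N\to\lambda
\end{equation}
By Lemma~\ref{lem:coercive}, this applies to every finite $\lambda>\lambda_f$.

\textbf{Upper bound.} For $\lambda>\lambda_\infty^*$, optimality of $\lambda^*(N)$ and monotonicity of $\Pi(\cdot)$ give
\[
L_N(\lambda^*(N))\le L_N(\lambda)\to L(\lambda)\le L(\lambda_\infty^*)+\lambda-\lambda_\infty^*
\]
Hence $\limsup L_N(\lambda^*(N))\le L(\lambda_\infty^*)$. Since $L_N(\lambda)\ge\lambda$, the sequence $\lambda^*(N)$ is bounded.

\textbf{Lower bound.} Let $\lambda^*(N)\to\mu$ along a subsequence, so $\mu\ge\lambda_f$. Insert a fixed finitely supported $\y$ in \eqref{eq:LN}, pass to the limit, and take the supremum over $\y$. By \eqref{eq:L}, $\liminf L_N(\lambda^*(N))\ge L(\mu)$ along the subsequence.

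\textbf{Conclusion.} The two bounds give $L(\mu)\le L(\lambda_\infty^*)$. The unique minimizer of $L$ on $[\lambda_f,\infty)$ is $\lambda_\infty^*$, so $\mu=\lambda_\infty^*$. The whole sequence thus converges to $\lambda_\infty^*$, and the two bounds give convergence of the cost. For item~2, apply \eqref{eq:moving} with $\lambda=\lb$ and $\mu_N=\lambda^*(N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
\textbf{Item 1.} By Lemma~\ref{lem:step} and induction, $P_k(\lambda_c)\preceq\Pi_c$ and $(\lambda_c,P_k(\lambda_c))$ is admissible for every $k$. So $\lambda_f\le\lambda_c$, and Propositions~\ref{prop:ss} and~\ref{prop:main} give the claim.

By Proposition~\ref{prop:main}, only states with $\lb=\lambda_c$ remain in items 2 and 3. At the pair $(\lambda_c,\Pi_c)$ we have $H=\Pi_cF\Pi_c^{-1}$, and summing \eqref{eq:square} gives
\begin{equation}\label{eq:sum}
D_{\lambda_c}^N(\y)=\norm{y_0}_{\Pi_c^{-1}}^2+\sum_{k=1}^N\norm{y_k-Hy_{k-1}}_S^2+y_N'(P_f^{-1}-\Pi_c^{-1})y_N
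\end{equation}

\textbf{Item 2.} The last term of \eqref{eq:sum} is nonnegative and $\rho(H)<1$. By \eqref{eq:young}, $\lambda_c$ is coercive, and \eqref{eq:moving} gives \eqref{eq:conv}.

\textbf{Item 3.} We show that $\lb=\lambda_c$ implies $x_0\in\mathcal S$. This implication does not involve $P_f$, so we may take $P_f=\Pi_c$. For $\lambda\ge\lambda_c$, monotonicity of $f$ then gives $P_N(\lambda)\succeq\Pi(\lambda)$, with equality at $\lambda_c$. Thus
\[
L_N(\lambda)\ge L(\lambda)\ge L(\lambda_c)=L_N(\lambda_c)
\]
By \eqref{eq:sum}, the form $D_{\lambda_c}^N$ is positive definite, and the maximizer in \eqref{eq:LN} at $\lambda_c$ is $y_k=\Pi_cF^k\xi$. The right derivative of $L_N$ at $\lambda_c$ is therefore $1-\lambda_c^{-2}\sum_{k=1}^N\norm{G'y_k}^2$, and it is nonnegative. Coercivity of $\infty$ now gives, for every $N$
\[
\delta\sum_{k=0}^N\norm{y_k}^2\le D_\infty^N(\y)=\xi'\Pi_c\xi+\frac1{\lambda_c}\sum_{k=1}^N\norm{G'y_k}^2\le\xi'\Pi_c\xi+\lambda_c
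\]
Hence $F^k\xi\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deg}]
At $\lambda_c$ no admissibility constraint is active, because $\norm{G'P_k(\lambda_c)G}\le\norm{G'\Pi_cG}<\lambda_c$. Thus $\lambda_1(N)<\lambda_c$ for all $N$, while $\lambda_1(N)\to\lambda_c$ by Proposition~\ref{prop:all}. So $\lambda_1(N+1)>\lambda_1(N)$ for infinitely many $N$. By the construction in Section~\ref{sec:finite}, each such $N$ satisfies
\[
\norm{G'P_N(\lambda_1(N))G}>\lambda_1(N)
\]
On $\mathcal X_L^\infty$ we have $\lambda^*(N)=\lambda_1(N)$. Convergence to $\Pb$ would then give $\lambda_c\le\norm{G'\Pb G}\le\norm{G'\Pi_cG}$, contradicting degeneracy. The remaining claims follow from $0\in\mathcal X_L^\infty$ and items 2 and 3 of Proposition~\ref{prop:all}.
\end{proof}

\end{document}
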